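\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\fltl}{\textit{f}\textup{LTL}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathrel{\mathsf{U}}}
\newcommand{\fU}[1]{\mathrel{\mathsf{U}^{\ge #1}}}
\newcommand{\X}{\operatorname{\mathsf{X}}}
\newcommand{\F}{\operatorname{\mathsf{F}}}
\newcommand{\G}{\operatorname{\mathsf{G}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cmp}[1]{\langle #1\rangle}
\newcommand{\Check}{\mathsf{Check}}

\title{Frequency Linear-time Temporal Logic\\ is PSPACE-complete up to Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

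\begin{document}
\maketitle

\begin{abstract}
Satisfiability of frequency linear-time temporal logic is undecidable. We show that it is PSPACE-complete to distinguish formulas that have a model from formulas that have none even after all frequency bounds are relaxed by a given $\epsilon>0$. The same holds for model checking. Nesting and negation are unrestricted, and $\epsilon$ may be written in binary.
\end{abstract}

\section{Introduction}

Bollig, Decker, and Leucker \cite{BDL12} introduced \emph{frequency linear-time temporal logic} (\fltl) to express availability requirements, such as that a service is up 95\% of the time until a session ends. Its satisfiability problem is undecidable. The corrected proof \cite{BDL20} opposes several constraints of frequency exactly $\frac12$ in order to force equalities between unbounded numbers. One may ask whether the logic is still undecidable for a user who does not care about the difference between 95\% and 94.999\%.

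We show that, for such a user, the full logic is no harder than LTL. Given a system, a formula $\phi$, and $\epsilon>0$, a polynomial-space algorithm answers \emph{yes} if some behavior satisfies $\phi$, and \emph{no} if no behavior satisfies $\phi$ even with frequencies relaxed by $\epsilon$. In between, either answer is allowed. Only frequencies are relaxed, and the classical operators keep their meaning. The proof establishes the same upper bound for counter machines with zero tests and B\"uchi acceptance whose counters may drift by $\epsilon$ per step. As a consequence, the values of LTL formulas with averaging modalities can be approximated up to any additive error.

\paragraph{Related work.}
Decidability has so far been obtained by restricting nesting \cite{BDL12} or negation \cite{BM21}, by considering flat systems \cite{DHLST17}, or by keeping only long-run frequencies \cite{FK15}. Very small frequency logics are already undecidable \cite{BM21}.

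Bouyer, Markey, and Matteplackel \cite{BMM14} study a real-valued logic with averaging modalities. They prove exact threshold problems undecidable and state that values cannot even be approximated. If this is read as ruling out an algorithm that returns the value up to a given additive error, it is incompatible with Corollary~\ref{cor:avg}, which we prove for the semantics given in Section~\ref{sec:avg}. We have not located the source of the discrepancy. Exact questions, such as whether the value lies in a given interval, are not affected.

That perturbations can restore decidability is known for hybrid and dynamical systems \cite{Fra99,AB01,BB23}. The finite abstractions used there rely on a bounded state space, whereas our counters are unbounded. A gap problem with unbounded but untested variables is solved in \cite{SSW24}. Our proof borrows the induction that drops a large counter from Rackoff \cite{Rac78}, and hill cutting from the theory of one-counter automata \cite{VP75}. The accumulation of small drifts along cycles was studied by Puri \cite{Pur00} for timed automata.

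\paragraph{Outline.}
Section~\ref{sec:fltl} defines the logic and states the main theorem. Section~\ref{sec:red} reduces it to a problem on drifting counter machines, which Section~\ref{sec:alg} solves with the help of a transfer lemma. That lemma is proved in Section~\ref{sec:transfer}. Section~\ref{sec:avg} treats averages.

\section{Frequency Linear-Time Temporal Logic}\label{sec:fltl}

\paragraph{Preliminaries.}
We write $\log$ for the binary logarithm and $\|\cdot\|$ for the maximum norm, which is $0$ on the empty vector. For a word $w=a_0a_1\ldots\in\Sigma^\omega$, let $w|^i=a_ia_{i+1}\ldots$\,. A system is a B\"uchi automaton $\A$ over $\Sigma$. This covers Kripke structures, and $L(\A)=\Sigma^\omega$ gives satisfiability. Rational numbers are written in binary.

\paragraph{The Logic and its Relaxation.}
Formulas are given by
\[\phi::=a\mid\neg\phi\mid\phi\wedge\phi\mid\X\phi\mid\phi\U\phi\mid\phi\fU{r}\phi\]
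with $a\in\Sigma$ and rational $r\in[0,1]$. The LTL operators and the abbreviations $\top,\vee,\F,\G$ are as usual. We have $w\models\phi\fU{r}\psi$ if there is $j\in\N$ such that
\[w|^j\models\psi\quad\text{and}\quad|\{i<j: w|^i\models\phi\}|\ge r\cdot j\,.\]
This clause also makes sense for $r\notin[0,1]$. We keep $\U$ apart from $\fU{1}$ because $\U$ will not be relaxed.

An occurrence of a subformula is \emph{positive} if it lies under an even number of negations, and \emph{negative} otherwise. The \emph{relaxation} $\phi^\epsilon$ replaces $r$ by $r-\epsilon$ in every positive frequency until, and by $r+\epsilon$ in every negative one. Thus $\phi$ implies $\phi^\epsilon$. For example, $(a\fU{1/2}b)\wedge\neg(a\fU{1/3}b)$ is unsatisfiable, and so is its relaxation for $\epsilon\le\frac1{12}$.

\begin{theorem}\label{thm:main}
The following promise problem is PSPACE-complete. Given a B\"uchi automaton $\A$, an \fltl{} formula $\phi$, and a rational $\epsilon>0$, answer \emph{yes} if some word of $L(\A)$ satisfies $\phi$, and \emph{no} if no word of $L(\A)$ satisfies $\phi^\epsilon$.
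\end{theorem}

Applying the theorem to $\neg\phi$ gives the corresponding result for universal model checking. Hardness is inherited from LTL \cite{SC85}, since $\phi^\epsilon=\phi$ for LTL formulas. It remains to prove the upper bound.

\section{Reduction from \fltl{} to Drifting Counter Machines}\label{sec:red}

\subsection{Drifting Counter Machines}

A \emph{machine} with $d\ge1$ counters is a tuple $\M=(Q,\Delta,q_0,F)$ with $q_0\in Q$ and $F\subseteq Q$. A transition $(p,Z,u,q)\in\Delta$ has states $p,q\in Q$, a set $Z\subseteq\{1,\ldots,d\}$ of tested counters, and a rational update $u\in[-1,1]^d$. Machines are given succinctly: states and transitions are bit strings of fixed length, and Boolean circuits recognize $\Delta$ and $F$.

Let $S\subseteq\{1,\ldots,d\}$ and $0\le\delta\le1$. A \emph{configuration} over $S$ is a pair $(p,x)\in Q\times\R_{\ge0}^S$. A transition $(p,Z,u,q)$ with $Z\subseteq S$ leads from $(p,x)$ to $(q,y)$ \emph{with drift $\delta$} if
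\[x(i)\le\delta\ \text{ for } i\in Z,\qquad |y(i)-x(i)-u(i)|\le\delta\ \text{ for } i\in S\,.\]
A nonempty sequence of consecutive such steps is an \emph{$(S,\delta)$-run}. If $S$ contains all counters, we call it a \emph{$\delta$-run}. An infinite $\delta$-run is \emph{accepting} if it starts in $(q_0,0)$ and visits $F$ infinitely often. For $\delta=0$, these machines include Minsky machines.

\begin{theorem}\label{thm:machine}
There is a polynomial-space algorithm that, given $\M$ and a rational $\epsilon\in(0,1]$, answers \emph{yes} if $\M$ has an accepting $0$-run, and \emph{no} if $\M$ has no accepting $\epsilon$-run.
\end{theorem}

\subsection{From \fltl{} to Machines}

Theorem~\ref{thm:main} follows from Theorem~\ref{thm:machine} and the next lemma.

\begin{lemma}\label{lem:red}
From $\A$ and $\phi$, one can construct in polynomial time a machine $\M$ such that:
\begin{itemize}
\item[(a)] If a word of $L(\A)$ satisfies $\phi$, then $\M$ has an accepting $0$-run.
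\item[(b)] If $\M$ has an accepting $\delta$-run and $4\delta<\epsilon$, then a word of $L(\A)$ satisfies $\phi^\epsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $D$ be a common denominator of the frequencies in $\phi$. All weights and updates below are multiples of $1/D$ in $[-1,1]$.

\emph{Balance constraints.} Consider weights $c_0,c_1,\ldots$ and sets $I,J\subseteq\N$, provided position by position by the finite control. Write $c[i,j)=\sum_{i\le n<j}c_n$. The \emph{balance constraint} $(c,I,J)$ says that $c[i,j)\ge0$ for all $i\in I$ and $j\in J$ with $i\le j$. We set the weights before the first element of $I$ to $0$, and may then assume $0\in I$.

The machine checks the constraint with two counters $x^+$ and $x^-$. At position $n$, it tests $x^+$ if $n\in I$, tests $x^-$ if $n\in J$, and applies any updates with $u^+-u^-\le c_n$. If the constraint holds, put
\[z_n=\min\bigl(\{c[i,n): i\in I,\ i\le n\}\cup\{i-n: i\in I,\ i\ge n\}\bigr)\,.\]
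Then $z_0=0$ and $-1\le z_{n+1}-z_n\le c_n$. Moreover, $z\le0$ on $I$ and $z\ge0$ on $J$. Hence $x^\pm_n=\max(\pm z_n,0)$ passes the check without drift. Conversely, in a $\delta$-run, $x^+-x^-$ is at most $\delta$ on $I$ and at least $-\delta$ on $J$, and it grows by at most $c_n+2\delta$ per step. Therefore,
\begin{equation}\label{eq:balance}
c[i,j)\ge-4\delta(j-i)\qquad(i\in I,\ j\in J,\ i\le j)\,.
\end{equation}

\emph{The machine.} It guesses a word, an accepting run of $\A$, and, at each position, a truth bit for each occurrence of a subformula. The bit of $\phi$ must be $1$ at position $0$. The bits of letters and LTL operators are checked exactly against the bits of their arguments, by the usual tableau \cite{VW94}. Consider now an occurrence $\chi=\psi_1\fU{r}\psi_2$. Let $b_n$ be the bit of $\psi_1$ at $n$, and let $J$ be the set of positions where the bit of $\psi_2$ is $1$.

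If $\chi$ is negative, let $I$ be the set of positions where its bit is $0$. The machine checks that $I\cap J=\emptyset$ and checks the balance constraint with weights $r-b_n$.

If $\chi$ is positive, let $I$ be the set of positions where its bit is $1$, and let $c_n=b_n-r$. The machine guesses two families of finite intervals $[s,j]$ with $j\in J$, the intervals of each family being disjoint. It assigns each $i\in I$ to an interval containing $i$, so that the left end of every interval is assigned to that interval. For each family, it checks the balance constraint from the assigned positions to the right ends, with weight $c_n$ inside the ranges $[s,j)$ and weight $0$ elsewhere. Finiteness of the intervals is a B\"uchi condition. The polynomially many B\"uchi conditions are merged in the standard way.

\emph{Proof of (a).} Guess the true bits. Only the intervals for a positive $\chi$ need an argument. Every $i\in I$ has a \emph{witness}, that is, some $j\in J$ with $j\ge i$ and $c[i,j)\ge0$. Given a finite nonempty $B\subseteq I$, take $i\in B$ with $c[0,i)$ maximal, and a witness $j$ of $i$. Then $j$ is a witness of all elements of $B$ up to $j$. Assign these to $[\min B,j]$, and continue with the rest of $B$. Now choose $0=n_0<n_1<\cdots$ such that the intervals obtained from $B=I\cap[n_m,n_{m+1})$ end before $n_{m+2}$. The even and the odd $m$ give the two families. Their constraints hold, since each sum to be checked consists of sums from an assigned position to the right end of its interval.

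\emph{Proof of (b).} By induction, bit $1$ at a positive occurrence implies that the corresponding subformula of $\phi^\epsilon$ is true, and bit $0$ at a negative occurrence implies that it is false. For LTL operators, this is monotonicity. For a positive $\chi$, apply \eqref{eq:balance} to $i\in I$ and the right end of its interval. For a negative $\chi$, any $i\in I$ and $j\in J$ with $j\ge i$ satisfy $j>i$, and \eqref{eq:balance} gives $\sum_{i\le n<j}b_n\le(r+4\delta)(j-i)<(r+\epsilon)(j-i)$.
\end{proof}

\section{Deciding Acceptance (Proof of Theorem~\ref{thm:machine})}\label{sec:alg}

\paragraph{Idea of the Proof.}
A counter that is much larger than the length of a run cannot be tested in that run. So runs split into \emph{epochs} that involve fewer counters. From epoch to epoch, the logarithm of the largest counter moves like the counter of a one-counter automaton, and drift lets us adjust each move slightly. This has two consequences for the gaps between the logarithms of the counters. Very large gaps are interchangeable, which gives decidability. The other gaps matter only up to a factor close to $1$, which keeps the number of cases singly exponential.

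\medskip

Throughout, $C$ is a sufficiently large absolute integer constant. The constants hidden in $O(\cdot)$ are absolute and, except in size estimates, independent of $C$. Let $\gamma$ be the largest power of two with $\gamma\le\epsilon C^{-2d-4}$, and let $P=d+\log|Q|+\log(1/\gamma)$.

\subsection{Epochs and Levels}

The \emph{effect} $e(\rho)\in\R^{1+d}$ of a finite run $\rho$ is the sum of the vectors $(1,u)$ over its transitions. We write $e(i)$ for the coordinate of counter $i$ and $|e|$ for the leading coordinate, the \emph{duration}. Note that $\|e\|=|e|$.

A run of length $T$ that starts with counter vector $x$ is \emph{long} if $\|x\|\le12T$. A long run is an \emph{epoch} if $T=1$ or $\|x\|\ge4T$.

\begin{lemma}\label{lem:epoch}
\begin{itemize}
\item[(a)] Every long run is a concatenation of epochs.
\item[(b)] If $z$ is the first or last counter vector of an epoch of length $T$, then $T\le\max(1,\|z\|)\le14T$. If $T\ge2$, then a counter $i$ that is initially largest stays in $[2T,14T]$, and dropping it from an $(S,\delta)$-epoch leaves a long $(S\setminus\{i\},\delta)$-run.
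\item[(c)] Let $i\in S$, and let $\rho$ be an $(S\setminus\{i\},\delta)$-run of length $T$. If $a\ge2T$ and $|b-a-e(\rho)(i)|\le\delta T$, then $\rho$ extends to an $(S,\delta)$-run in which counter $i$ goes from $a$ to $b$.
\end{itemize}
\end{lemma}

\begin{proof}
Counters change by at most $2$ per step, which gives (b). For (c), spread the discrepancy evenly over the steps. For (a), a long run that is not an epoch has $T\ge2$ and $\|x\|<4T$. Cut it after $\lfloor T/2\rfloor\ge T/3$ steps, where the norm is at most $5T$. Both parts are long, and we recurse.
\end{proof}

The \emph{level} of $v\ge0$ is $\log\max(v,\gamma)$. We write $[x]$ and $[x,T]$ for the tuples of levels of $x$ and $(x,T)$. The \emph{height} of $x$ is $\log\max(1,\|x\|)$. For $K\ge2$, let
\[\cmp{g}_K=\operatorname{sign}(g)\cdot\ln(1+\min(|g|,K))\,.\]
For real tuples $a,b$ of length $m$, set $a_0=b_0=0$ and
\[\dist_K(a,b)=\max_{0\le i,j\le m}\bigl|\cmp{a_i-a_j}_K-\cmp{b_i-b_j}_K\bigr|\,.\]
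We write $a\sim_K b$ if this is $0$. It means that corresponding differences are equal, or are both $\ge K$, or are both $\le-K$. We use four elementary facts.
\begin{itemize}
\item[(F1)] $\dist_K$ is a pseudometric and is nondecreasing in $K$. It does not grow if we drop corresponding entries, or append $\max_{i\ge0}a_i$ and $\max_{i\ge0}b_i$.
\item[(F2)] $|\cmp{g}_K-\cmp{g'}_K|\le|g-g'|$, and $|\cmp{\theta g}_K-\cmp{g}_K|\le|\ln\theta|$ for $\theta>0$. Conversely, let $|\cmp{g}_K-\cmp{g'}_K|\le\kappa\le\frac1{100}$. If $|g|\le K/2$, then $|g'-g|=O(\kappa)(1+|g|)$. If $g\ge M$ with $2\le M\le K$, then $g'\ge M/2$.
\item[(F3)] $|\cmp{g-c}_K-\cmp{g'-c}_K|\le5\,|\cmp{g}_{K+4}-\cmp{g'}_{K+4}|$ for $0\le c\le4$.
\item[(F4)] Let $t$ be an entry of $a$, let $a$ have at most $m\ge1$ entries in $(0,t]$, and let $t,t'\ge mK$. Then there is $b\sim_K a$ in which $t$ is replaced by $t'$ and the entries $\le0$ are unchanged.
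\end{itemize}
For (F3), compare derivatives. For (F4), some gap between consecutive entries in $[0,t]$ is at least $K$. Shrink all such gaps to $K$, and then enlarge one of them.

\medskip

Let $\rho$ be an $(S,\delta)$-run of length $T$ from $(p,x)$ to $(q,y)$. We say that $(\kappa,K,\eta)$ \emph{works} for $\rho$ if, for all $x',y'\in\R_{\ge0}^S$ and real $T'>0$ with
\begin{equation}\label{eq:close}
\dist_K([x,T],[x',T'])\le\kappa\quad\text{and}\quad\dist_K([y,T],[y',T'])\le\kappa\,,
\end{equation}
there is an $(S,\delta+\eta)$-run $\rho'$ from $(p,x')$ to $(q,y')$ with $\|e(\rho')-\frac{T'}{T}e(\rho)\|\le\eta T'$. Note that $x'$ and $y'$ are chosen independently of each other. The following \emph{transfer lemma} is proved in Section~\ref{sec:transfer}.

\begin{lemma}\label{lem:transfer}
For $0\le k\le d$, one can compute in polynomial time $\kappa_k\le\gamma^2$ and an integer $K_k\ge1/\gamma$, with $\log(1/\kappa_k)$ and $\log K_k$ polynomial in $P$, such that $(\kappa_k,K_k,C^{k+1}\gamma)$ works for every long $(S,\delta)$-run with $|S|=k$ and $\delta\le\frac12$.
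\end{lemma}

\subsection{The Algorithm}

In this subsection, let $(\kappa,K,\eta)=(\kappa_d,K_d,C^{d+1}\gamma)$, $M=(d+2)K$, $B=2M+3$, and $\delta_k=C^{k+1}\eta$.

Runs of length $2^B$ are too long to be written down, so we use floating-point numbers. Let $\ell=\lceil\log(1/\kappa)\rceil+C$. We \emph{round} a counter value to $0$ if it is below $\gamma$, and otherwise keep its $\ell$ leading binary digits. An effect $e$ is rounded by keeping $\ell$ leading digits of $|e|$ and $\ell$ fractional digits of $e/|e|$. Rounded values up to $14\cdot2^B$ take polynomial space.

\begin{lemma}\label{lem:check}
There are nondeterministic polynomial-space procedures $\Check_S$ on triples $(c,c',e)$ of two rounded configurations and a rounded effect such that:
\begin{itemize}
\item[(a)] For every long $(S,\eta)$-run of length at most $2^B$, $\Check_S$ accepts the rounded triple of its endpoints and effect.
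\item[(b)] If $\Check_S$ accepts $(c,c',e)$, then some $(S,\delta_{|S|})$-run from $c$ to $c'$ has an effect within $\delta_{|S|}|e|$ of $e$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $k=|S|$, with $\delta_{-1}=\eta$. Call a rounded triple $((p,x),(q,y),e)$ an \emph{arc} if one of the following holds:
\begin{itemize}
\item $|e|=1$, and a single transition with effect within $\eta$ of $e$ leads from $(p,x)$ to $(q,y)$ with drift $2\eta$;
\item for some $i\in S$, we have $x(i)\ge3|e|$ and $|y(i)-x(i)-e(i)|\le2\eta|e|$, and $\Check_{S\setminus\{i\}}$ accepts the triple without counter $i$.
\end{itemize}
By Lemma~\ref{lem:epoch}(b), every $(S,\eta)$-epoch of length at most $2^B$ rounds to an arc. By Lemma~\ref{lem:epoch}(c), every arc is realized by an $(S,O(\delta_{k-1}))$-run between its endpoints, with relative error $O(\delta_{k-1})$ in the effect. By Lemma~\ref{lem:epoch}(a), it thus suffices to look for a sequence of consecutive arcs from $c$ to $c'$ whose effects add up approximately to $e$.

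The number $m$ of arcs is exponential. Any sequence of consecutive arcs can be rearranged as $\sigma_0\zeta_1^{n_1}\sigma_1\cdots\zeta_l^{n_l}\sigma_l$, where the $\zeta_i$ are cycles and the total length of all $\sigma_i$ and $\zeta_i$ is polynomial in $m$. Indeed, delete cycles between the first visits of configurations until only simple paths remain there. The deleted arcs form a circulation, which is a sum of at most $m$ simple cycles with multiplicities.

The procedure guesses such an expression arc by arc, keeping only $\ell$ leading digits of each $n_i\le2^B$. It adds up the effects, multiplied by these numbers, in fixed-point arithmetic with unit $2^{-s}|e|$. Here $s$ is polynomial and large enough for the total error of these additions to be below $\gamma|e|$. It rejects if the duration exceeds $2|e|$, and accepts if the sum ends within $\eta|e|$ of $e$. This gives (a) and (b). The recursion has depth at most $d$.
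\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:machine}]
The algorithm guesses $q\in F$, rounded vectors $x,y$, and rounded effects $e_1,e_2$. With $S$ the set of all counters, it verifies that $\Check_S$ accepts $((q_0,0),(q,x),e_1)$ and $((q,x),(q,y),e_2)$, and that
\[|e_2|\ge2^{M+1}\max(1,\|x\|)\,.\]
Finally, it computes $\dist_K([x],[y])$ up to $\kappa/10$ and verifies that the result is at most $0.8\kappa$. By Savitch's theorem, this can be done in deterministic polynomial space.

Suppose that there is an accepting $0$-run. By the pigeonhole principle, it visits some $(q,x)$ with $q\in F$ at a time $T_0\ge1$, and some $(q,y)$ after $T\ge2^M\max(1,\|x\|)$ further steps, where $\dist_K([x],[y])\le\kappa/2$. Both run segments are long. Shrinking all gaps above $K$ between nonnegative levels yields $[\hat x,\hat T_0]\sim_K[x,T_0]$ with all levels at most $M$. Then also $[0,\hat T_0]\sim_K[0,T_0]$, where $0$ is the zero vector. Put $\hat T=2^{2M+2}$. We have $[\hat x,\hat T]\sim_K[x,T]$, and (F4) gives $\hat y$ with $[\hat y,\hat T]\sim_K[y,T]$. Lemma~\ref{lem:transfer} now provides long $\eta$-runs from $(q_0,0)$ to $(q,\hat x)$ and on to $(q,\hat y)$. Their lengths are at most $2^B$, and the second has length at least $3\cdot2^{2M}$. So the algorithm accepts their rounded data.

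Conversely, suppose that the algorithm accepts. Then there are $\delta_d$-runs from $(q_0,0)$ to $(q,x)$ and from $(q,x)$ to $(q,y)$. The second has length $T\ge2^M\max(1,\|x\|)$, and $\dist_K([x],[y])\le\kappa$. Let $x'$ be any vector with $\dist_K([x],[x'])\le\kappa$. Put $T'=2^M\max(1,\|x'\|)$, and use (F4) to find $y'$ with $[y',T']\sim_K[y,T]$. Then \eqref{eq:close} holds, so there is a $(\delta_d+\eta)$-run from $(q,x')$ to $(q,y')$. Moreover, $\dist_K([x],[y'])\le\kappa$. Starting from $x'=x$, we can therefore repeat this step forever. As $\delta_d+\eta\le\epsilon$, the result is an accepting $\epsilon$-run.
\end{proof}

\section{Rescaling Runs (Proof of Lemma~\ref{lem:transfer})}\label{sec:transfer}

We proceed by induction on $k=|S|$. Let $(\kappa,K,\eta)$ be the triple for $k-1$, taken to be $(\gamma^2,1/\gamma,\gamma)$ if $k=0$. Define
\begin{align*}
\beta&=\kappa/C, & H&=2d(K+4), & N&=|Q|\lceil C\log K/\beta\rceil^{(d+1)^2+1},\\
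\nu&=(3/\gamma)^d, & L&=100N^2/\beta, & R&=C\lceil\log(\nu N/\gamma)\rceil,\\
W&=H+2L+5+R, & \kappa'&=\beta/(CR), & K'&=18(\nu+3)W.
\end{align*}
Note that $1/\beta$ is an integer. We will show that $\kappa_k=\kappa'$ and $K_k=K'$ are as required.

Their sizes are as claimed. We have $\log N=O(P+P^2(\log\frac1\kappa+\log\log K))$ and $R=O(P^2+\log N)$. One step increases $\log\frac1\kappa$ by $O(\log R)$, and $K'=O(\nu(dK+N^2/\beta+R))$. By induction, $\log(1/\kappa_k)=O(P^2)$ and $\log K_k=O(P^4)$. It is essential here that $\kappa'$ depends only logarithmically on $N$, and $N$ only polylogarithmically on $K$.

\subsection{From Runs to Paths and Back}

Two configurations over $S$ have the same \emph{shape} if they have the same state and, for all $i,j$, the numbers $\cmp{a_i-a_j}_{K+4}$ of their level tuples round down to the same multiple of $\beta$. A \emph{vertex} is a pair $(s,h)$ of a shape $s$ and a height $h\in\beta\N$. There are at most $N$ shapes, and at most $N$ vertices have their height in any given unit interval.

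An \emph{edge} $(s,h)\xrightarrow{e}(s',h')$ carries an effect $e$. Effects and durations of paths are sums over their edges. Every epoch gives an edge between the shapes and rounded-down heights of its endpoints. By Lemma~\ref{lem:epoch}(b), this edge satisfies
\begin{equation}\label{eq:edge}
|h'-h|\le4\quad\text{and}\quad2^h/14\le|e|\le2^{h+1}\,.
\end{equation}
A \emph{$j$-copy} of an edge $(s,h)\xrightarrow{e}(s',h')$ is an edge from $(s,g)$ to $(s',g')$ with effect $2^{g-h}e$ such that
\[|\cmp{g}_H-\cmp{h}_H|,\quad|\cmp{g'}_H-\cmp{h'}_H|,\quad|(g'-g)-(h'-h)|\quad\text{are all at most }j\beta\,.\]
A $j$-copy of a $j'$-copy is a $(j+j')$-copy. Translating an edge within the heights $\ge H$ gives a $0$-copy. The following lemma is proved in Section~\ref{sec:paths}.

\begin{lemma}\label{lem:path}
Let $\pi$ be a nonempty path from $(s_0,h_0)$ to $(s_1,h_1)$ whose edges satisfy \eqref{eq:edge}, and let $t=\log|e(\pi)|$. Let $t'\in\R$ and $\alpha_i,\alpha_i'\ge0$ satisfy
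\[|\alpha_i-h_i|\le\beta\quad\text{and}\quad\dist_{K'}((\alpha_i,t),(\alpha_i',t'))\le\kappa'\qquad(i=0,1)\,.\]
Then there is a path $\pi'$ of $4$-copies of edges of $\pi$ from $(s_0,g_0)$ to $(s_1,g_1)$ such that $|g_i-\alpha_i'|=O(\beta)$ and $\|e(\pi')-2^{t'-t}e(\pi)\|=O(\gamma)2^{t'}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
We first treat epochs.

\begin{claim}\label{cl:epoch}
The triple $(\kappa,K,O(\eta))$ works for every $(S,\delta)$-epoch with $\delta\le\frac12$.
\end{claim}

Assume \eqref{eq:close}. If $T=1$, all levels lie in $[\log\gamma,4]$. By (F2) and $\kappa\le\gamma^2$, the data $x',y',T'$ are within $O(\gamma)$ of $x,y,1$, and we reuse the transition.

If $T\ge2$, drop the counter $i$ of Lemma~\ref{lem:epoch}(b). The induction hypothesis gives an $(S\setminus\{i\},\delta+\eta)$-run $\rho'$ with effect within $\eta T'$ of $\lambda e(\rho)$, where $\lambda=T'/T$. By (F2), $x'(i)$ and $y'(i)$ are within $O(\kappa)T'$ of $\lambda x(i)$ and $\lambda y(i)$. Hence $x'(i)\ge2|e(\rho')|$ and
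\[|y'(i)-x'(i)-e(\rho')(i)|\le(\delta+O(\eta))\,|e(\rho')|\,.\]
Lemma~\ref{lem:epoch}(c) restores counter $i$. This proves the claim.

\medskip

Now let $\rho$ be long, and let $x',y',T'$ satisfy \eqref{eq:close} with $\kappa'$ and $K'$. Split $\rho$ into epochs, and let $\pi$ be the resulting path. By (F1), Lemma~\ref{lem:path} applies with $t'=\log T'$ and with the heights of $x,y,x',y'$ as $\alpha_0,\alpha_1,\alpha_0',\alpha_1'$. We turn the resulting path $\pi'$ into a run.

For each vertex $(s,g)$ along $\pi'$, we choose a configuration that has the state of $s$, has height $g+O(\beta)$, and is at $\dist_{K+4}$-distance $O(\beta)$ from the configurations of shape $s$. At the two ends, take $(p,x')$ and $(q,y')$. Any other vertex is the copy of an endpoint of an epoch. Let $z$ be the counter vector of that endpoint and $h$ its height, so that $|\cmp{g}_H-\cmp{h}_H|=O(\beta)$. If $g,h\ge H/2$, apply (F4) to $[z]$. Otherwise, $|g-h|=O(\beta)(1+h)$ by (F2). In that case, keep $z$ if $h<1$, and multiply its positive levels by $g/h$ if $h\ge1$.

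Consider an edge of $\pi'$ of duration $\tilde T$ that copies an epoch of length $T_e$. At either end, let $z$ be the original vector and $\tilde z$ the chosen one, with heights $h$ and $\tilde h$. Then $c=h-\log T_e$ lies in $[0,4]$, and $\tilde h-\log\tilde T=c+O(\beta)$. By (F1)--(F3),
\[\dist_K([z,T_e],[\tilde z,\tilde T])=O(\beta)\le\kappa\,.\]
So Claim~\ref{cl:epoch} realizes the edge by an $(S,\delta+O(\eta))$-run between the chosen configurations, with error $O(\eta)\tilde T$ in the effect. The concatenation of these runs has effect within $O(\eta)T'$ of $\frac{T'}{T}e(\rho)$. Thus $(\kappa',K',C\eta)$ works for $\rho$.
\end{proof}

\subsection{Rescaling Paths}\label{sec:paths}

It remains to prove Lemma~\ref{lem:path}. Every edge that occurs below changes the height by at most $5$, and its duration is within a constant factor of $2^h$, where $h$ is either of its heights. Summing a geometric series gives:
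\begin{equation}\label{eq:cheap}
\text{\parbox{0.8\textwidth}{If a path visits each vertex at most $\mu$ times, then its edges starting at heights $\le m$ have total duration $O(\mu N2^m)$.}}
\end{equation}
We start with two claims that ignore effects. In both, $\sigma$ is a path from $(s,h)$ to $(s',h')$, and $g,g'\in\beta\N$. The paths they provide may be assumed simple, so that \eqref{eq:cheap} applies with $\mu=1$.

\begin{claim}\label{cl:high}
Let all heights on $\sigma$ be at least $H$, and let $g,g'\ge H+L$. Suppose that
\begin{itemize}
\item[(a)] $g'-g=h'-h$, or
\item[(b)] $g'-g$ and $h'-h$ are both $\ge L$ or both $\le-L$, or
\item[(c)] $\sigma$ repeats a vertex.
\end{itemize}
Then a path of $1$-copies of edges of $\sigma$ leads from $(s,g)$ to $(s',g')$ within the heights $[\min(g,g')-L,\ \max(g,g')+L]$.
\end{claim}

\begin{proof}
View $\sigma$ as a walk in a graph on shapes, where the \emph{weight} of an edge is its change of height. Call a simple cycle of this graph \emph{rising} if its weight is $\ge0$, and \emph{falling} if it is $\le0$. A rising cycle of weight $c\le5N$ can be traversed by $1$-copies with weight $c$ or $c+\beta$. Repeating it therefore produces any multiple of $\beta$ that is at least $L_0=25N^2/\beta$, overshooting by at most $5N+1$ in either direction. Falling cycles behave symmetrically.

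Fix a rising and a falling cycle, as far as they exist. Take a walk from $s$ to $s'$ with at most $3N$ edges that meets them. If both exist, we obtain total weight $g'-g$ by using one cycle for $\pm L_0$ and the other for the rest. If a rising cycle exists and $g'-g\ge L$, that cycle suffices, and symmetrically for a falling one. The overshoot is at most $L_0+40N\le L$.

In case (c), both kinds of cycles exist. In case (b), the required kind exists because $L>5N$. In case (a), we may assume that one kind is missing. Then all factors of $\sigma$ have weight $\ge-5N$, or all have weight $\le5N$, and the translate of $\sigma$ stays in the required range.
\end{proof}

\begin{claim}\label{cl:connect}
Let $L'=H+2L+5$, and suppose $(h,h')\sim_{L'}(g,g')$. Then a path of $1$-copies of edges of $\sigma$ leads from $(s,g)$ to $(s',g')$ within the heights $\le\max(g,g')+L'$.
\end{claim}

\begin{proof}
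If $\sigma$ stays at heights $\ge H+L$, use Claim~\ref{cl:high}(a) or (b). Otherwise, consider the maximal factors of $\sigma$ at heights $\ge H+L$. Each of their endpoints is an endpoint of $\sigma$ or has height below $H+L+5$. Apply Claim~\ref{cl:high}(a) to every factor whose endpoints need not move. If $g\ne h$, then $g,h\ge L'$, and Claim~\ref{cl:high}(b) applies to the first factor. The same goes for the last factor if $g'\ne h'$. All other edges are kept.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
By \eqref{eq:edge}, all heights on $\pi$ are at most $t+8$.

\paragraph{Step 1: Extracting cycles.}
Consider the simple cycles formed by edges of $\pi$. Call one \emph{light} if its duration is at most $\gamma2^t/\nu$. Sort the light cycles into at most $\nu$ classes, so that their \emph{means} $e/|e|$ differ by at most $\gamma$ within a class. Choose a cycle $\zeta_i$ in each nonempty class. Let $v_i$ be a highest vertex of $\zeta_i$, let $m_i$ be its height, and mark one occurrence of $v_i$ on $\pi$.

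The marks cut $\pi$ into at most $\nu+1$ parts. From each part, repeatedly delete factors that are light simple cycles, and call the result a \emph{piece}. Between two visits of a piece to the same vertex lies a simple cycle that is not light. So a piece visits each vertex at most $\mu=\nu/\gamma+1$ times. Replacing the mean of each deleted cycle by that of its representative, we find reals $c_i\ge0$ with $\sum_ic_i|e(\zeta_i)|\le2^t$ and
\begin{equation}\label{eq:decomp}
\Bigl\|e(\pi)-\sum_{\text{pieces }\sigma}e(\sigma)-\sum_ic_i\,e(\zeta_i)\Bigr\|\le\gamma2^t\,.
\end{equation}

\paragraph{Step 2: Moving pieces and cycles.}
We assign a new height $h^*$ to each of the heights $h=h_0,h_1,m_i$. Let $\sigma$ be a piece and $(m,m^*)=(t,t')$, or let $\sigma=\zeta_i$, based at $v_i$, and $(m,m^*)=(m_i,m_i^*)$. We construct a path $\sigma^*$ of $2$-copies between the endpoints of $\sigma$, placed at their new heights, such that
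\begin{equation}\label{eq:move}
\|e(\sigma^*)-2^{m^*-m}e(\sigma)\|=O(\gamma)\,2^{m^*-m}|e(\sigma)|+O(\gamma/\nu)\,2^{m^*}\,.
\end{equation}

\emph{Case A: $t\le K'/3$.} Let $\theta=t'/t$ if $t\ge1$, and $\theta=1$ otherwise. By (F2), $\theta=1+O(\kappa')$ and $t'=\theta t+O(\kappa')$. Move \emph{every} height $h$ to $h^*$, defined as $\theta h$ rounded down to $\beta\N$. This turns edges into $2$-copies. Since $\kappa'R\le\beta$, the effect of an edge starting at a height $\ge m-R$ is multiplied by $2^{m^*-m}(1+O(\beta))$. The other edges have total duration $O(\mu N2^{m-R})$ before the move and $O(\mu N2^{m^*-R/2})$ after it. By the choice of $R$, we get \eqref{eq:move}.

\emph{Case B: $t>K'/3$.} By (F2), $t'\ge K'/6=3W(\nu+3)$. We round $t$ and $t'$ down to $\beta\N$, which changes $2^{t'-t}$ only by a factor $1+O(\beta)$. By (F4), whose construction preserves multiples of $\beta$, we can choose new heights with
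\[(h_0,h_1,m_1,m_2,\ldots,t)\sim_{3W}(h_0^*,h_1^*,m_1^*,m_2^*,\ldots,t')\,.\]
If $m<3W$, then neither $m$ nor the endpoints of $\sigma$ move, and we take $\sigma^*=\sigma$. Otherwise, $m,m^*\ge3W$. Translate by $m^*-m$ all edges of $\sigma$ that have both ends at heights $\ge m-W$. This gives $0$-copies, and it agrees with the new heights of the endpoints of $\sigma$.

The remaining edges form maximal factors, which we call \emph{valleys}. They lie below height $m-W+5$. Every valley except possibly the first starts at a height in $[m-W,m-W+5)$, so there are $O(\mu N)$ of them. An endpoint of a valley is an endpoint of $\sigma$ or has been translated. As $3W-W\ge L'$, the old and new heights of the two endpoints are related by $\sim_{L'}$, and the new ones are below $m^*-W+5$. Claim~\ref{cl:connect} replaces the valley by a simple path below height $m^*-R+5$. By \eqref{eq:cheap}, the old valleys have total duration $O(\mu N2^{m-W})$, and the new ones $O(\mu N^22^{m^*-R})$. This gives \eqref{eq:move}.

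\paragraph{Step 3: Reinserting cycles.}
Concatenate the moved pieces. At the mark of $v_i$, insert $\zeta_i^*$ exactly $\lfloor c_i2^{t'-t}/2^{m_i^*-m_i}\rfloor$ times. Call the resulting path $\pi^*$.

Since $2^{m_i}=O(|e(\zeta_i)|)$, the error in \eqref{eq:move} is a relative error $O(\gamma)$ for each cycle. Rounding down the multiplicity of $\zeta_i$ costs at most $2^{m_i^*-m_i}|e(\zeta_i)|$, and this is $O(\gamma/\nu)2^{t'}$. Indeed, if $t-m_i\le R$, then $m_i^*-m_i=t'-t+O(1)$ and $\zeta_i$ is light. Otherwise, $t'-m_i^*\ge R/2$, and $|e(\zeta_i)|=O(N2^{m_i})$ by \eqref{eq:cheap}. With \eqref{eq:decomp} and \eqref{eq:move}, we obtain
\[\|e(\pi^*)-2^{t'-t}e(\pi)\|=O(\gamma)2^{t'}\,.\]
In particular, $\pi^*$ has duration at least $2^{t'-1}$.

\paragraph{Step 4: Correcting the endpoints.}
The path $\pi^*$ starts at height $h_0^*$. Let $g$ be $\alpha_0'$ rounded down to $\beta\N$, and let $D=\min(h_0^*,t'-h_0^*)$, which is at least $-O(1)$. One of the following holds:
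\begin{itemize}
\item[(i)] $|g-h_0^*|=O(\beta+\kappa'|D|)$;
\item[(ii)] $g$ and $h_0^*$ both lie in $[W,t'-W]$.
\end{itemize}
To see this, apply (F2) to the differences $\alpha_0-0$ and $t-\alpha_0$. In Case A, the two resulting bounds give (i). In Case B with $D<3W$, the difference defining $D$ was preserved in Step 2, which gives (i) again. In Case B with $D\ge3W$, both differences are at least $3W-1$, and we get (ii).

Assume (i). If $D\le R$, then $h_0^*=\alpha_0'+O(\beta)$ and nothing needs to be done. Otherwise, $J=|g-h_0^*|/\beta$ is at most $D/20$, by the choice of $\kappa'$ and $R$. Shift the first vertex of $\pi^*$ to height $g$, and shift the following vertices by amounts that shrink by $\beta$ per edge. This affects $J$ edges. Before and after the shift, their heights lie in $[D/2,\,t'-D/2]$. So they are replaced by $1$-copies, and their total duration is $O(D2^{t'-D/2})=O(\gamma)2^{t'}$. This bound also shows that $\pi^*$ does have more than $J$ edges.

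Assume (ii). Take the shortest prefix of $\pi^*$ that repeats a vertex or leaves the range
\[[\min(g,h_0^*)-L,\ \max(g,h_0^*)+L]\,.\]
It exists and has duration $O(\gamma)2^{t'}$, by \eqref{eq:cheap} and because the range ends below $t'-R$. All its heights are at least $H+L$. By Claim~\ref{cl:high}(b) or (c), we can replace it by a simple path of $1$-copies from $(s_0,g)$ to the same last vertex. This path stays below height $t'-R$, so its duration is $O(\gamma)2^{t'}$ as well.

In both cases, the last vertex of $\pi^*$ is unchanged. We correct it by the symmetric argument on a suffix. The result is a path of $4$-copies as required.
\end{proof}

This completes the proof of Lemma~\ref{lem:transfer}, and hence of Theorems~\ref{thm:machine} and~\ref{thm:main}.

\section{Approximating Averages}\label{sec:avg}

Following \cite{BMM14}, \emph{averaging formulas} are built from literals $a,\neg a$ using $\wedge,\vee,\X,\U,\G$ and two averaging modalities $\widetilde{\mathsf U},\widetilde{\mathsf G}$. They take values in $[0,1]$. Literals have value $0$ or $1$, the operators $\wedge$ and $\vee$ are minimum and maximum, $\X$ shifts the word, and $\G$ is the infimum over suffixes. Writing $\phi(i)$ for $\val(\phi,w|^i)$, and letting empty minima and averages be $1$, we set
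\begin{align*}
\val(\phi\U\psi,w)&=\textstyle\sup_j\min\bigl(\psi(j),\ \min_{i<j}\phi(i)\bigr)\,,\\
\val(\phi\mathrel{\widetilde{\mathsf U}}\psi,w)&=\textstyle\sup_j\min\bigl(\psi(j),\ \frac1j\sum_{i<j}\phi(i)\bigr)\,,\\
\val(\widetilde{\mathsf G}\phi,w)&=\textstyle\liminf_j\frac1j\sum_{i<j}\phi(i)\,.
\end{align*}

\begin{corollary}\label{cor:avg}
Given a B\"uchi automaton $\A$ with $L(\A)\ne\emptyset$, an averaging formula $\phi$, and $n\ge1$ in unary, one can compute $\sup_{w\in L(\A)}\val(\phi,w)$ up to an additive error $1/n$ in polynomial space.
\end{corollary}

\begin{proof}
The proof of Lemma~\ref{lem:red} allows three extensions. Subformulas may be shared, using one bit per subformula and polarity. The left argument of $\fU{r}$ may be a list $\Phi$ of formulas, where each position contributes the fraction of members of $\Phi$ that hold there. Finally, we may use positive occurrences of $\mathsf{A}^{\ge r}\Phi$, which says that this fraction averages at least $r$ on every nonempty prefix. This is one balance constraint with $J=\N$, and it is relaxed to $\mathsf{A}^{\ge r-\epsilon}\Phi$.

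Fix $m\ge1$, and define formulas $\phi_k$ for $0\le k\le m$. Let $\phi_0=\top$. For $k\ge1$, the translation fixes literals, commutes with $\wedge,\vee,\X,\U,\G$, and satisfies
\[(\phi\mathrel{\widetilde{\mathsf U}}\psi)_k=(\phi_1,\ldots,\phi_m)\fU{k/m}\psi_k\,,\qquad(\widetilde{\mathsf G}\phi)_k=\F\,\mathsf{A}^{\ge k/m}(\phi_1,\ldots,\phi_m)\,.\]
Let $\epsilon=1/m$. For $\phi$ of nesting depth at most $h$, we show by induction that
\[\val(\phi,w)\ge\tfrac{k+2h}{m}\ \Longrightarrow\ w\models\phi_k\,,\qquad w\models\phi_k^\epsilon\ \Longrightarrow\ \val(\phi,w)\ge\tfrac{k-h}{m}\,.\]
The classical operators are immediate, since approaching a supremum costs at most $1/m$. Consider an argument $\chi$ of an averaging modality, with value $v$ at some position. By the induction hypothesis, the fraction of true $\chi_l$ is at least $v-\frac{2h-1}{m}$, and the fraction of true $\chi_l^\epsilon$ is at most $v+\frac{h-1}{m}$. This settles $\widetilde{\mathsf U}$ and the second implication for $\widetilde{\mathsf G}$. For the first implication, the partial sums of the fractions minus $k/m$ tend to infinity. So they attain a minimum, and $\mathsf{A}^{\ge k/m}$ holds at that position.

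Now take $m=(2h+1)n$, and let $k$ be the largest index for which the algorithm of Theorem~\ref{thm:main} accepts $(\A,\phi_k,\epsilon)$. The supremum lies between $(k-h)/m$ and $(k+1+2h)/m$, so we return $k/m$.
\end{proof}

\end{document}
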